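\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}

\title{Existence and Classification of Worst-Case Sensitivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Worst-case sensitivity (WCS) is the leading coefficient of the worst-case expected cost when an uncertainty set shrinks to the nominal model. Gotoh, Kim and Lim state that it is a generalized measure of deviation whenever the divergence satisfies a local growth condition. We show that this condition alone does not suffice, and give a necessary and sufficient one for every convex divergence on every probability space. We then settle the case of $\phi$-divergences, with no assumption of smoothness or of a power rate. For any fixed nominal model with at least three outcomes, WCS exists if and only if $\phi$ is regularly or rapidly varying at $1$ and its two sides are balanced. The sensitivity is then an asymmetric $L^q$ deviation. This two-parameter family contains the standard deviation, the range and the CVaR deviations, and no other robustness measure can occur. Finally, we characterize the unbounded costs for which the expansion holds.
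\end{abstract}

\maketitle

\section{Introduction}

Choosing an uncertainty set in Distributionally Robust Optimization (DRO) amounts to choosing a way of measuring robustness. This is the view put forward by Gotoh, Kim and Lim \cite{GKL}, who measure robustness by worst-case sensitivity (WCS), the leading coefficient of the worst-case expected cost as the radius $\eps$ tends to zero. Two questions follow. Which uncertainty sets have a sensitivity? And which robustness measures can be obtained in this way?

The general result of \cite{GKL}, its Proposition 3.2, concerns the first question. It assumes that a convex, continuous divergence $d$, vanishing only at the nominal model $\PP$, satisfies
\begin{equation}\label{eq:GKL}
d\big((1+\delta\Delta)\PP\,|\,\PP\big)=O(\delta^k),\qquad \delta\downarrow0,
\end{equation}
in every admissible mean-zero direction $\Delta$. It concludes that the worst case exceeds the nominal cost by $O(\eps^{1/k})$, and that the coefficient of $\eps^{1/k}$ is a generalized measure of deviation. The existence of this coefficient is presupposed there. It can fail on three points, and on a continuous space even the order $\eps^{1/k}$ can be wrong (Examples \ref{ex:osc} and \ref{ex:W}). The second question is treated in \cite{GKL} through a list of examples.

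\subsection*{Summary of contributions}
\begin{itemize}
\item We find the exact condition under which the conclusion of \cite[Proposition 3.2]{GKL} holds for bounded costs (Theorem \ref{thm:general}). The result covers arbitrary convex uncertainty sets and arbitrary rates.
\item Our main result, Theorem \ref{thm:main}, determines all $\phi$-divergences that have a sensitivity, together with their rates and their sensitivities. Up to a constant factor, the latter are exactly
\[
\min_{c\in\R}\big\|\,b(f-c)_++a(f-c)_-\big\|_q,\qquad 1\le q\le\infty .
\]
Necessity holds for each fixed nominal model with at least three outcomes, including empirical distributions. It fails for two outcomes.
\item We show that a condition of Lindeberg type is necessary and sufficient for the expansion to hold for an unbounded cost (Theorem \ref{thm:unbounded}). For smooth $\phi$ this gives the exact range of validity of the mean--standard deviation approximation (Corollary \ref{cor:smooth}).
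\end{itemize}

\subsection*{Overview of paper}
Section \ref{sec:lit} discusses earlier work. General uncertainty sets are treated in Section \ref{sec:WCS} and $\phi$-divergences in Section \ref{sec:phi}. The examples in Section \ref{sec:ex} show that the conditions cannot be dropped. Proofs are collected in the appendices.

\section{Literature Review}\label{sec:lit}

When $\phi$ is smooth and $\phi''(1)>0$, the sensitivity is a multiple of the standard deviation. Lam \cite{Lam} proved this for relative entropy under an exponential moment condition. Versions for other smooth $\phi$ and for empirical distributions are in \cite{BS,DGN,DN,GKL18}, and \cite[Theorem 8.4]{KSW} treats bounded costs under a general nominal model. Higher-order terms are computed in \cite{HL}. Among nonsmooth sets, total variation is treated in \cite{CTLC}, and bounds on the likelihood ratio in \cite{AP,GKL}. For Wasserstein balls see \cite{BDOW}, and for a recent Bayesian extension of WCS see \cite{GLK26}. These papers start from a class of uncertainty sets and compute its expansion. We know of no earlier converse, that is, no description of all $\phi$ for which an expansion exists or of all possible limits.

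For a fixed radius, the worst-case cost has a well-known dual formula \cite{BenTal,Birrell}, which we use for unbounded costs. Agrawal and Horel \cite{AH} use duality to describe the best lower bound on a $\phi$-divergence in terms of a difference of means, and to decide when a quadratic bound holds. That concerns the order of the worst-case cost, while Theorem \ref{thm:unbounded} concerns its leading coefficient. The limits we obtain are known functionals. They are deviation measures \cite{RUZ} obtained by minimizing an asymmetric error over a shift, as in the risk quadrangle of Rockafellar and Uryasev \cite{RU}. What is new is that they exhaust the possibilities.

The necessity part of Theorem \ref{thm:main} is an asymptotic relative of the classical fact that homogeneous quasi-arithmetic means are power means \cite[Chapter III]{HLP}. Its proof passes to limits that solve a convolution equation and then excludes oscillation between two exponents. This plan is familiar from the Drasin--Shea theorem \cite{DS}, \cite[Chapter 5]{BGT}. Here the convolution equation has first to be extracted from the geometry of the divergence balls. We then solve it with Deny's theorem \cite{Deny}.

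\section{Worst-case sensitivity}\label{sec:WCS}

\subsection{Definitions}
Let $(\Omega,\mathcal F,\PP)$ be the nominal model. Expectations $\E$, variances $\mathbb V$ and norms $\|\cdot\|_q$ are taken under $\PP$, and $\max f$ and $\min f$ are essential bounds. We write $u_\pm=\max(\pm u,0)$. A random variable is \emph{simple} if it takes finitely many values.

For $\eps>0$, let $\cQ(\eps)$ be a convex set of probability measures that contains $\PP$. As in \cite[Proposition 3.2]{GKL}, alternative models are absolutely continuous with respect to $\PP$. The main example is
\begin{equation}\label{eq:ball}
\cQ(\eps)=\{\QQ\ll\PP : d(\QQ\,|\,\PP)\le\eps\},
\end{equation}
where $d(\cdot\,|\,\PP)$ is convex, takes values in $[0,\infty]$, and vanishes at $\PP$. The \emph{ambiguity cost} of an integrable $f$ is
\[
\cA(\eps;f)=\sup_{\QQ\in\cQ(\eps)}\E_\QQ[f]-\E[f],
\]
where the supremum is over those $\QQ$ under which $f$ is integrable.

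\begin{definition}\label{def:WCS}
Let $g$ be a positive function. WCS \emph{exists at rate $g$} if
\begin{equation}\label{eq:WCS}
\cS[f]=\lim_{\eps\downarrow0}\frac{\cA(\eps;f)}{g(\eps)}
\end{equation}
exists and is finite for every bounded $f$, and is positive when $f$ is not constant.
\end{definition}

The limit inherits positive homogeneity, subadditivity and invariance under adding constants from $\cA$. So Definition \ref{def:WCS} says precisely that $\cS$ is a finite generalized measure of deviation in the sense of \cite[Definition 3.1]{GKL}.

\subsection{When sensitivity is a measure of deviation}
Condition \eqref{eq:GKL} prices one particular way of changing the probabilities of some events. What matters is the cheapest way.

By a \emph{partition} $\Pi$ we mean a finite partition of $\Omega$ into events of positive probability. Let $L_\Pi$ be the space of $\Pi$-measurable random variables with mean zero. For $0\ne\Delta\in L_\Pi$ put
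\begin{align*}
r_\Pi(\eps;\Delta)&=\sup\{\delta\ge0:\text{some }\QQ\in\cQ(\eps)\text{ agrees with }(1+\delta\Delta)\PP\text{ on }\Pi\},\\
d_\Pi(\Delta)&=\inf\{d(\QQ\,|\,\PP):\QQ\text{ agrees with }(1+\Delta)\PP\text{ on }\Pi\}.
\end{align*}

\begin{theorem}\label{thm:general}
For any positive function $g$, the following are equivalent.
\begin{enumerate}
\item[(a)] The limit \eqref{eq:WCS} exists and is finite for all bounded $f$, and is positive for all nonconstant simple $f$.
\item[(b)] For every $\Pi$ and every $0\ne\Delta\in L_\Pi$, the ratio $g(\eps)/r_\Pi(\eps;\Delta)$ has a limit $N_\Pi(\Delta)\in(0,\infty)$.
\end{enumerate}
For the sets \eqref{eq:ball} and $g(\eps)=\eps^{1/k}$, they are also equivalent to
\begin{enumerate}
\item[(c)] For every $\Pi$ and every $0\ne\Delta\in L_\Pi$, the ratio $d_\Pi(\delta\Delta)/\delta^k$ has a limit in $(0,\infty)$ as $\delta\downarrow0$.
\end{enumerate}
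The limit in {\rm(c)} is then $N_\Pi(\Delta)^k$. Moreover, {\rm(a)} has the following consequences.
\begin{enumerate}
\item[(i)] With $N_\Pi(0)=0$, the function $N_\Pi$ is sublinear, and for $\Pi$-measurable $f$,
\[
\cS[f]=\max\{\E[\Delta f]:\Delta\in L_\Pi,\ N_\Pi(\Delta)\le1\}.
\]
\item[(ii)] The total variation radius of $\cQ(\eps)$ is $O(g(\eps))$, and \eqref{eq:WCS} holds uniformly on compact subsets of $L^\infty$.
\item[(iii)] Suppose that for every simple mean-zero $\Delta$ there is $\eta>0$ such that $(1+\eta g(\eps)\Delta)\PP\in\cQ(\eps)$ for small $\eps$. Then WCS exists at rate $g$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:general}. Condition \eqref{eq:GKL} implies the hypothesis of (iii) for $g(\eps)=\eps^{1/k}$. Hence, under the assumptions of \cite[Proposition 3.2]{GKL}, its conclusion holds for all bounded costs \emph{if and only if} (c) holds.

The uniformity in (ii) is what allows the expansion to be minimized over decisions.

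\begin{corollary}\label{cor:pareto}
Suppose that {\rm(a)} holds and that the costs $f_x$ of the feasible decisions $x$ form a relatively compact subset of $L^\infty$. Then
\[
\inf_x\sup_{\QQ\in\cQ(\eps)}\E_\QQ[f_x]=\inf_x\big\{\E[f_x]+g(\eps)\cS[f_x]\big\}+o(g(\eps)).
\]
If $x_\eps$ solves the DRO problem, then $\cS[f_{x_\eps}]\le\inf\{\cS[f_x]:\E[f_x]\le\E[f_{x_\eps}]\}+o(1)$.
\end{corollary}

For general $d$, nothing more can be said about the form of $\cS$. On a finite space, (i) shows that every subadditive measure of deviation arises from $d=N(\dd\QQ/\dd\PP-1)$ for a suitable sublinear $N$. The situation for $\phi$-divergences is very different.

\section{Worst-case sensitivity: Classification for $\phi$-divergences}\label{sec:phi}

In this section $\cQ(\eps)$ is given by \eqref{eq:ball} with $d(\QQ\,|\,\PP)=\E[\phi(\dd\QQ/\dd\PP)]$. We set $\phi=\infty$ on $(-\infty,0)$ and write
\[
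\Phi(u)=\phi(1+u),\qquad M(t)=\Phi(t)+\Phi(-t),\qquad \Phi_t(u)=\frac{\Phi(tu)}{M(t)}.
\]

\begin{assumption}\label{ass:phi}
The function $\phi:[0,\infty)\to[0,\infty]$ is convex and finite near $1$, with $\phi(1)=0$ and $M(t)>0$ for $t>0$.
\end{assumption}

Nonnegativity is only a normalization, because subtracting a multiple of $z-1$ from $\phi(z)$ changes neither $d$ nor $M$. Near zero, $M$ is continuous and strictly increasing, so $M^{-1}(\eps)$ is defined for small $\eps$.

\subsection{Bounded costs}
Let $\Lambda=\sup\{\PP(B^c)/\PP(B):\PP(B)>0\}$. This equals $n-1$ for the uniform distribution on $n$ points, and is infinite unless $\PP$ consists of finitely many atoms.

\begin{definition}\label{def:type}
We say that $\phi$ has \emph{type} $(k,a,b)$ if one of the following holds as $t\downarrow0$.
\begin{enumerate}
\item[(I)] $k=1$, $a=b=2$, and $M(tu)/M(t)\to u$ for all $u>0$.
\item[(II)] $1<k<\infty$, $a,b\in[1,\infty]$, $a^{-k}+b^{-k}=1$, and $\Phi_t(u)\to(u_+/b+u_-/a)^k$ for all $u\in\R$.
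\item[(III)] $k=\infty$, $a,b\in[1,\Lambda]$, $\min(a,b)=1$, and for $|u|<\Lambda$,
\[
\Phi_t(u)\to0\ \text{ if }-a<u<b,\qquad \Phi_t(u)\to\infty\ \text{ if }u\notin[-a,b].
\]
\end{enumerate}
\end{definition}

In the language of \cite{BGT}, (I) says that $M$ is regularly varying at zero with index $1$. Condition (II) says that it is regularly varying with index $k$ and that the share $\Phi(t)/M(t)$ of the right side converges. Condition (III) is the counterpart for rapid variation, and is the only one that involves $\PP$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:phi} hold, and suppose that $\Omega$ has a partition into three events of positive probability. Then WCS exists at some rate $g$ if and only if $\phi$ has a type $(k,a,b)$. In that case $g(\eps)/M^{-1}(\eps)$ converges to a positive constant, and the sensitivity at rate $M^{-1}$ is
\begin{equation}\label{eq:formula}
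\cS_{k,a,b}[f]=\min_{c\in\R}\big\|\,b(f-c)_++a(f-c)_-\big\|_q,\qquad \frac1k+\frac1q=1,
\end{equation}
with the convention $\infty\cdot0=0$.
\end{theorem}

See Appendices \ref{app:suff} and \ref{app:nec} for the proof. Every type occurs. One can take $\Phi(u)=(u_+/b+u_-/a)^k$ for $k<\infty$, and $\Phi(u)=\psi(u_+/b+u_-/a)$ with $\psi(x)=xe^{-1/x}$ for $k=\infty$ (Example \ref{ex:flat}).

Table \ref{tab:list} lists special cases. Up to constant factors, they include all of the measures (a)--(d$''$) found for the expected cost in \cite[Table 4.1]{GKL}. The last three rows were obtained there from bounds on the likelihood ratio that move with $\eps$. Here each comes from one fixed divergence.

\begin{table}[ht]
\caption{Special cases of \eqref{eq:formula}. The last three rows are written for $\Lambda=\infty$.}\label{tab:list}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|l}
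\hline
Type & Example of $\Phi(u)$ & Sensitivity at rate $M^{-1}$\\
\hline
$(1,2,2)$ & $|u|$ & $\max f-\min f$\\
$(2,\sqrt2,\sqrt2)$ & smooth, $\phi''(1)>0$ & $\sqrt{2\mathbb V[f]}$\\
$(k,2^{1/k},2^{1/k})$ & $|u|^k$ & $2^{1/k}\min_c\|f-c\|_q$\\
$(k,\infty,1)$ & $u_+^k$ & $\|f-\min f\|_q$\\
$(k,1,\infty)$ & $u_-^k$ & $\|\max f-f\|_q$\\
$(\infty,a,b)$, $a,b<\infty$ & $\psi(u_+/b+u_-/a)$ & $a\big(\mathrm{CVaR}_{b/(a+b)}[f]-\E[f]\big)$\\
$(\infty,\infty,1)$ & $\psi(u_+)$ & $\E[f]-\min f$\\
$(\infty,1,\infty)$ & $\psi(u_-)$ & $\max f-\E[f]$\\
\hline
\end{tabular}
\end{table}

For power rates the criterion is simple. By Theorem \ref{thm:main}, the rate $\eps^{1/k}$ forces $M(t)/t^k$ to converge to a positive constant. It follows that \emph{WCS exists at rate $\eps^{1/k}$ if and only if $\phi(1+t)/t^k$ and $\phi(1-t)/t^k$ have finite limits as $t\downarrow0$, not both zero}. (For $k=1$ the two limits always exist, by convexity.)

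\subsection{Unbounded costs and uniformity}
Formula \eqref{eq:formula} defines $\cS_{k,a,b}[f]\in[0,\infty]$ for every integrable $f$. Whether it is still the sensitivity depends on the behavior of $\phi$ far from $1$. Let
\[
\Psi(v)=\sup_u\{uv-\Phi(u)\}=\phi^*(v)-v,\qquad \Psi_t(v)=\frac{\Psi(vM(t)/t)}{M(t)}.
\]

\begin{theorem}\label{thm:unbounded}
In the setting of Theorem \ref{thm:main}, let $\phi$ have type $(k,a,b)$ and let $f$ be integrable.
\begin{enumerate}
\item[(a)] $\liminf_{\eps\downarrow0}\cA(\eps;f)/M^{-1}(\eps)\ge\cS_{k,a,b}[f]$.
\item[(b)] Suppose $\cS_{k,a,b}[f]<\infty$. Then $\cA(\eps;f)/M^{-1}(\eps)\to\cS_{k,a,b}[f]$ if and only if
\begin{equation}\label{eq:Lind}
\lim_{R\to\infty}\ \limsup_{t\downarrow0}\ \E\big[\Psi_t(f);\,|f|>R\big]=0 .
\end{equation}
\item[(c)] If $1<k<\infty$ and $a,b<\infty$, the convergence is uniform over all nominal models and all costs with $|f|\le1$.
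\end{enumerate}
\end{theorem}

In case (c), the nominal model may change with $\eps$, as it does in data-driven problems, and Corollary \ref{cor:pareto} needs only uniformly bounded costs.

\begin{corollary}\label{cor:smooth}
Suppose also that $\phi$ is twice differentiable at $1$ with $\phi''(1)>0$, and fix $v_0>0$ with $\Psi(v_0)<\infty$. If $\E[f^2]=\infty$, then $\cA(\eps;f)/\sqrt\eps\to\infty$. If $\E[f^2]<\infty$, then
\begin{equation}\label{eq:var}
\cA(\eps;f)=\sqrt{2\eps\,\mathbb V[f]/\phi''(1)}+o(\sqrt\eps)
\end{equation}
holds if and only if $\E[\Psi(sf);\,sf>v_0]=o(s^2)$ as $s\downarrow0$.
\end{corollary}

Both results are proved in Appendix \ref{app:unb}. For relative entropy $\Psi(v)=e^v-1-v$, and the condition says that $\E[e^{sf}]<\infty$ for some $s>0$.

\section{Examples}\label{sec:ex}

\subsection{The growth condition is not sufficient}

\begin{example}[No limit at any rate]\label{ex:osc}
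Let $\Omega$ be finite with at least three outcomes, and let $\Phi(u)=u^2(1+\frac12\sin\log|u|)$ for $u\ge-1$. This function is continuously differentiable. It is strictly convex, because $\Phi''(u)\ge2-\sqrt{10}/2$ for $u\neq0$. The divergence lies between $\frac12$ and $\frac32$ times $\E[(\dd\QQ/\dd\PP-1)^2]$. So the assumptions of \cite[Proposition 3.2]{GKL} hold with $k=2$, even if \eqref{eq:GKL} is read as a two-sided bound. However, $M(e^{-\pi}t)/M(t)$ does not converge, so $\phi$ has no type. By Theorem \ref{thm:main}, WCS exists at no rate.
\end{example}

\begin{example}[Wrong order]\label{ex:W}
Let $\PP$ be uniform on $[0,1]$ and let $d$ be the type-$1$ Wasserstein distance. Then
\[
d((1+\delta\Delta)\PP\,|\,\PP)=\delta\int_0^1\Big|\int_0^x\Delta(y)\,\dd y\Big|\,\dd x,
\]
so \eqref{eq:GKL} holds exactly, with $k=1$. Let $f$ be the indicator of $[\frac12,1]$ and let $\eps\le\frac14$. Shifting the mass of $[\frac12-\sqrt\eps,\frac12]$ to the right by $\sqrt\eps$ costs $\eps$. Hence $\cA(\eps;f)\ge\sqrt\eps$, which is not $O(\eps)$. Thus $d_\Pi$ cannot be replaced by $d$ in Theorem \ref{thm:general}(c).
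\end{example}

\subsection{Boundary cases of the classification}

\begin{example}[CVaR deviation from a smooth divergence]\label{ex:flat}
The function $\psi(x)=xe^{-1/x}$, with $\psi(0)=0$, is increasing and convex, since $\psi''(x)=x^{-3}e^{-1/x}$. Let $\Phi(u)=\psi(u_+/b+u_-/a)$ for $u\ge-1$, with $a,b$ as in (III). Then $\psi(t)\le M(t)\le2\psi(t)$ for $t\le1$. So $\phi$ has type $(\infty,a,b)$, and $M^{-1}(\eps)\sim1/\log(1/\eps)$. Although $\phi$ is infinitely differentiable, its sensitivity is a CVaR deviation or one of its two limiting forms.
\end{example}

\begin{example}[Three outcomes are needed]
With two equally likely outcomes, $\cA(\eps;f)=\frac12M^{-1}(2\eps)|f_1-f_2|$ for small $\eps$. So WCS exists for every $\phi$, including that of Example \ref{ex:osc}.
\end{example}

\begin{example}[Finite variance and a finite worst case are not enough]
Let $v_1=1$ and $v_{j+1}=4^jv_j$. Put $\Phi(u)=u^2/2$ on $[-1,0]$, and on $[0,\infty)$ let $\Phi$ be the conjugate of
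\[
\Psi(v)=\frac{v^2}2+\sum_{j\ge1}v_{j+1}(v-v_j)_+,\qquad v\ge0 .
\]
Then $\phi(z)=(z-1)^2/2$ on $[0,2]$. Let $f=v_{j+1}$ with probability $2^{-j}v_{j+1}^{-2}$ for $j\ge1$, and $f=0$ otherwise. We have $\E[f^2]=1$ and $\Psi(f)\le2f^2$, so Young's inequality gives $\cA(\eps;f)\le\eps+2$. But for $s=2\cdot4^{-j}$,
\[
s^{-2}\,\E[\Psi(sf);\,sf>1]\ge s^{-2}\,2^{-j}v_{j+1}^{-2}\,\Psi(2v_j)\ge2^{j-2}.
\]
By Corollary \ref{cor:smooth}, the expansion \eqref{eq:var} fails.
\end{example}

\section{Conclusion}

Whether an uncertainty set defines a robustness measure depends on whether its finite-dimensional images have a limiting shape. A growth condition on the divergence does not ensure this. For $\phi$-divergences, a limiting shape exists only under regular or rapid variation, and the choice of $\phi$ then reduces to two numbers: an exponent $q$, and the ratio $b/a$ that weights the two tails of the cost. A decision maker who wants any other robustness measure must leave this class. We have not addressed the size of the remainder, or the true rate for costs with $\cS_{k,a,b}[f]=\infty$.

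\appendix

\section{Proofs from Section \ref{sec:WCS}}\label{app:general}

We use two classical facts.
\begin{itemize}
\item Finite convex functions that converge pointwise to a finite limit on an open convex subset of $\R^n$ converge locally uniformly \cite[Theorem 10.8]{Rock}.
\item (Nikodym) A family of finite signed measures on a $\sigma$-algebra that is bounded on each event is bounded in total variation \cite[Theorem IV.9.8]{Dunford}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:general}}

\subsubsection*{Simple costs}
Fix $\Pi$ and give $L_\Pi$ the inner product $\E[\Delta\Delta']$. The set
\[
C_\eps=\big\{(\E[\dd\QQ/\dd\PP\,|\,\Pi]-1)/g(\eps):\QQ\in\cQ(\eps)\big\}\subset L_\Pi
\]
is bounded and convex, and contains $0$. Its support function is $\cA(\eps;\cdot)/g(\eps)$, and its gauge is $g(\eps)/r_\Pi(\eps;\cdot)$.

Suppose that one of these two sublinear functions converges pointwise to a limit that is finite, and positive away from $0$. For small $\eps$ it is finite on a basis and its negative, and hence everywhere. So the convergence is uniform on the unit sphere. The limit is the support function, respectively the gauge, of a compact convex set $C$ with $0$ in its interior. For each $\eta\in(0,1)$ and all small $\eps$,
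\[
(1-\eta)C\subset\overline{C_\eps}\subset(1+\eta)C .
\]
Since $C_\eps$ and $\overline{C_\eps}$ have the same interior, the other function converges to the gauge, respectively the support function, of $C$. Thus (b) holds if and only if \eqref{eq:WCS} exists in $(0,\infty)$ for every nonconstant simple $f$. This proves (a)$\Rightarrow$(b) and (i).

\subsubsection*{Bounded costs}
Assume (b), and put $\tau(\eps)=\sup\{|\QQ(B)-\PP(B)|:\QQ\in\cQ(\eps),\,B\in\mathcal F\}$. Take any sequence $\eps_n\to0$. Convergence for $f=\pm1_B$ shows that the family
\[
\{(\QQ-\PP)/g(\eps_n):n\ge1,\ \QQ\in\cQ(\eps_n)\}
\]
is bounded on each event $B$. By Nikodym's theorem, $\tau(\eps_n)/g(\eps_n)$ is bounded. Hence $\tau(\eps)=O(g(\eps))$. Now
\[
|\cA(\eps;f)-\cA(\eps;f')|\le2\tau(\eps)\|f-f'\|_\infty ,
\]
so the maps $\cA(\eps;\cdot)/g(\eps)$ have a common Lipschitz constant for small $\eps$. They converge on the simple functions, which are dense in $L^\infty$. Therefore they converge on $L^\infty$, uniformly on compact sets. This proves (a) and (ii).

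\subsubsection*{Equivalence with {\rm(c)}}
By convexity of $\cQ(\eps)$,
\[
\delta<r_\Pi(\eps;\Delta)\ \Rightarrow\ d_\Pi(\delta\Delta)\le\eps,\qquad
\delta>r_\Pi(\eps;\Delta)\ \Rightarrow\ d_\Pi(\delta\Delta)\ge\eps .
\]
Let $N\in(0,\infty)$. Apply these implications and their contrapositives with $\eps=(\nu\delta)^k$, for $\nu>N$ and for $\nu<N$. They show that $\eps^{1/k}/r_\Pi(\eps;\Delta)\to N$ if and only if $d_\Pi(\delta\Delta)/\delta^k\to N^k$.

\subsubsection*{Positivity}
For nonconstant bounded $f$, take $B=\{f>\E[f]\}$ and $\Delta=1_B-\PP(B)$. The hypothesis of (iii) gives $\cS[f]\ge\eta\,\E[\Delta f]>0$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:pareto}}
By (ii), $\eta(\eps):=\sup_x|\cA(\eps;f_x)/g(\eps)-\cS[f_x]|$ tends to $0$. This gives the first claim. If $\E[f_x]\le\E[f_{x_\eps}]$, optimality of $x_\eps$ implies $\cA(\eps;f_x)\ge\cA(\eps;f_{x_\eps})$. Hence $\cS[f_{x_\eps}]\le\cS[f_x]+2\eta(\eps)$. \hfill$\Box$

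\section{Proofs from Section \ref{sec:phi}}

\subsection{Preliminaries}
Throughout, $t>0$ is small, and we write $\cA_t[f]=\cA(M(t);f)/t$. Substituting $\dd\QQ/\dd\PP=1+t\Delta$ gives
\begin{equation}\label{eq:At}
\cA_t[f]=\sup\{\E[\Delta f]:\E[\Delta]=0,\ \E[\Phi_t(\Delta)]\le1\},
\end{equation}
where $\Delta$ and $\Delta f$ are integrable. Conditioning on $\Pi$ does not increase a $\phi$-divergence, so
\begin{equation}\label{eq:r}
r_\Pi(\eps;\Delta)=\sup\{\delta\ge0:\E[\Phi(\delta\Delta)]\le\eps\}.
\end{equation}
If $\Delta\neq0$ has mean zero, Jensen's inequality also gives
\begin{equation}\label{eq:jensen}
\E[\Phi(\Delta)]=\E[\Phi(\Delta_+)]+\E[\Phi(-\Delta_-)]\ge M(\E[\Delta_+])>0 .
\end{equation}

Call $H:\R\to[0,\infty]$ a \emph{profile} if it is the pointwise limit of $\Phi_{t_n}$ for some $t_n\to0$. Each $\Phi_t$ is monotone on both half-lines. By Helly's selection theorem, every sequence $t_n\to0$ therefore has a subsequence that produces a profile. A profile is convex, with $H(0)=0$ and $H(1)+H(-1)=1$. We write $M_H(u)=H(u)+H(-u)$.

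For parameters $(k,a,b)$ as in Definition \ref{def:type}, put
\[
N_*(\Delta)=\|\Delta_+/b+\Delta_-/a\|_k .
\]
This function is sublinear and is at most $\|\Delta\|_\infty$. It is positive on nonzero mean-zero variables, since these take both signs. The following dual formulas are standard in substance (compare \cite{BenTal,Birrell,RU}). We prove them in the form needed.

\begin{lemma}\label{lem:dual}
For integrable $f$,
\begin{align}
\cS_{k,a,b}[f]&=\sup\{\E[\Delta f]:\Delta\text{ simple},\ \E[\Delta]=0,\ N_*(\Delta)<1\},\label{eq:dualS}\\
\cA_t[f]&=\inf_{\kappa>0,\,c\in\R}J_t(\kappa,c),\qquad J_t(\kappa,c):=\kappa+\kappa\,\E\big[\Psi_t((f-c)/\kappa)\big].\label{eq:dualA}
\end{align}
\end{lemma}

\begin{proof}
For integrable $h$, H\"older's inequality and its converse give
\[
\sup\{\E[\Delta h]:\Delta\text{ simple},\ N_*(\Delta)<1\}=\|bh_++ah_-\|_q .
\]
Taking $h=f-c$ proves ``$\ge$'' in \eqref{eq:dualS}. Let $W(m)$ be the supremum in \eqref{eq:dualS} with the constraint $\E[\Delta]=m$. It is concave, and constant $\Delta$ show that $W>-\infty$ near $0$. If $W(0)<\infty$, then $W$ has a supergradient $c$ at $0$. This means that $\E[\Delta(f-c)]\le W(0)$ for all simple $\Delta$ with $N_*(\Delta)<1$. It proves ``$\le$'', and shows that the minimum in \eqref{eq:formula} is attained.

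The function $\Psi_t$ is the conjugate of $\Phi_t$, so Young's inequality gives ``$\le$'' in \eqref{eq:dualA}. For the converse, assume $\cA_t[f]<\infty$ and put
\[
W(m,y)=\sup\{\E[\Delta f]:\Delta\text{ simple},\ \E[\Delta]=m,\ \E[\Phi_t(\Delta)]\le y\}.
\]
This function is concave, nondecreasing in $y$, and greater than $-\infty$ near $(0,1)$. Also $W(0,1)\le\cA_t[f]$. So it has a supergradient $(c,\kappa_0)$ at $(0,1)$, with $\kappa_0\ge0$. For $\kappa>\kappa_0$ and all simple $\Delta$,
\[
\kappa+\E[\Delta(f-c)-\kappa\Phi_t(\Delta)]\le\cA_t[f]+\kappa-\kappa_0 .
\]
Maximize pointwise over finite sets that contain $0$ and increase to a dense subset of the domain of $\Phi_t$. By monotone convergence the left side tends to $J_t(\kappa,c)$. Now let $\kappa\downarrow\kappa_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: sufficiency}\label{app:suff}
Let $\phi$ have type $(k,a,b)$, and let $\Delta$ be simple with mean zero. We claim that, for small $t$,
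\begin{equation}\label{eq:radial}
\E[\Phi_t(\Delta)]<1\ \text{ if }N_*(\Delta)<1,\qquad \E[\Phi_t(\Delta)]>1\ \text{ if }N_*(\Delta)>1 .
\end{equation}

In case (I), every profile satisfies $H(u)+H(-u)=u$ for $u\ge0$. Both summands are convex, so both are linear. Since $\E[\Delta_+]=\E[\Delta_-]$, we get $\E[H(\Delta)]=\E|\Delta|/2$ for every profile. Hence $\E[\Phi_t(\Delta)]\to N_*(\Delta)$.

In case (II), $\E[\Phi_t(\Delta)]\to N_*(\Delta)^k$ by definition.

In case (III), $\E[\Phi_t(\Delta)]\to0$ if $N_*(\Delta)<1$. If $N_*(\Delta)>1$, assume by symmetry that $B=\{\Delta>b\}$ has positive probability. If $b<\Lambda$, monotonicity of $\Phi_t$ gives $\E[\Phi_t(\Delta)]\to\infty$. If $b=\Lambda$, then $a=1<\Lambda$, because a partition into three events forces $\Lambda\ge2$. Moreover,
\[
\E[\Delta\,|\,B^c]<-\Lambda\,\PP(B)/\PP(B^c)\le-1 .
\]
So $\Delta$ takes a value below $-a$, and again $\E[\Phi_t(\Delta)]\to\infty$. This proves \eqref{eq:radial}.

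By \eqref{eq:r} and \eqref{eq:radial}, condition (b) of Theorem \ref{thm:general} holds with $g=M^{-1}$ and $N_\Pi=N_*$, and so does the hypothesis of (iii). Hence WCS exists at rate $M^{-1}$. Conditioning does not increase $N_*$, so (i) and \eqref{eq:dualS} give $\cS=\cS_{k,a,b}$ on simple functions. Both functionals are sublinear and bounded by a multiple of $\|f\|_\infty$, so they agree on $L^\infty$. If WCS also exists at rate $g$, dividing the two limits for one nonconstant $f$ shows that $g/M^{-1}$ has a positive finite limit. \hfill$\Box$

\smallskip
In cases (I) and (II), this argument used no assumption on $\PP$.

\subsection{Proof of Theorem \ref{thm:main}: necessity}\label{app:nec}

We need Deny's theorem in the following form.

\begin{theorem}[Deny \cite{Deny}]\label{thm:deny}
Let $\sigma$ be a nonnegative Radon measure on $\R$ whose support generates a dense subgroup. If $\xi\ge0$ is continuous and $\xi=\xi*\sigma$, then $\xi(x)=\int e^{\gamma x}\,\nu(\dd\gamma)$ for a nonnegative measure $\nu$ carried by $\{\gamma\in\R:\int e^{-\gamma y}\sigma(\dd y)=1\}$.
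\end{theorem}

It will leave us with two possible exponents, and both can be compatible with the same limiting shape. For instance, on three equally likely points $\sum_i\Delta_i^4=\frac12(\sum_i\Delta_i^2)^2$ whenever $\sum_i\Delta_i=0$, so $u^2$ and $u^4$ have balls of the same shape. The next lemma shows that $M$ cannot move back and forth between two exponents. We use the convention $u^\infty=0$ for $0\le u<1$.

\begin{lemma}\label{lem:trap}
Let $1\le k_1<k_2\le\infty$. Suppose that each profile $H$ satisfies
\[
M_H(u)=wu^{k_1}+(1-w)u^{k_2},\qquad 0\le u<1,
\]
for some $w\in[0,1]$. Then either $w=0$ for all profiles, or $w=1$ for all profiles.
\end{lemma}

\begin{proof}
Define $w(t)$ by $M(t/2)/M(t)=w(t)2^{-k_1}+(1-w(t))2^{-k_2}$. Its limit points as $t\downarrow0$ are exactly the weights of the profiles.

Suppose that $t_n\to0$, $w(t_n)\to w>0$ and $r_n\to r\in[\frac14,\frac12]$. The convex functions $M(t_nu)/M(t_n)$ converge to $wu^{k_1}+(1-w)u^{k_2}$, locally uniformly on $(0,1)$. Evaluating at $r_n/2$ and $r_n$ gives
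\begin{equation}\label{eq:T}
\lim_n w(r_nt_n)=\frac{w}{w+(1-w)r^{k_2-k_1}}\ \ge\ T(w):=\frac{w}{w+(1-w)2^{k_1-k_2}} .
\end{equation}
The function $T$ is nondecreasing on $(0,1]$, and $T(w)>w$ for $0<w<1$.

Assume that $w(t)$ does not tend to $0$, and fix $0<\eta<\limsup w(t)$. For all small $t$,
\[
w(t)\ge\eta\quad\Longrightarrow\quad w(rt)\ge\eta\ \text{ for all }r\in[\tfrac14,\tfrac12].
\]
Otherwise a subsequence of counterexamples would contradict \eqref{eq:T}, since $T(\eta)>\eta$. Every number in $(0,\frac12]$ is a product of numbers in $[\frac14,\frac12]$. Iterating the implication therefore gives $\ell:=\liminf w(t)\ge\eta$.

Finally, choose $t_n\to0$ such that $w(t_n)\to\ell$ and $w(2t_n)$ converges. By \eqref{eq:T}, $\ell\ge T(\ell)$. Hence $\ell=1$.
\end{proof}

Assume from now on that WCS exists at some rate. Call $M$ \emph{rapid} if $M(tu)/M(t)\to0$ for all $0<u<1$. Steps 1--4 show that (I) holds, (II) holds, or $M$ is rapid. Step 5 shows that (III) holds in the last case.

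\subsubsection*{Step 1: All profiles have level sets of the same shape}
Fix a partition $\Pi$ with at least two cells, and let $N=N_\Pi$ be given by Theorem \ref{thm:general}. For a profile $H$, put $F_H(\Delta)=\E[H(\Delta)]$ on $L_\Pi$. We claim that
\begin{equation}\label{eq:compare}
N(\Delta)<N(\Delta')\quad\Longrightarrow\quad F_H(\Delta)\le F_H(\Delta').
\end{equation}
We may assume $\Delta\ne0$. Put $\eps_t=\E[\Phi(t\Delta')]$. By \eqref{eq:jensen} and convexity, $\eps_t$ is positive and strictly increasing for small $t$, and it tends to $0$. So $r_\Pi(\eps_t;\Delta')=t$, and
\[
r_\Pi(\eps_t;\Delta)/t\to N(\Delta')/N(\Delta)>1 .
\]
Hence $\E[\Phi(t\Delta)]\le\E[\Phi(t\Delta')]$ for small $t$. Dividing by $M(t)$ gives \eqref{eq:compare}.

Let $-a_H$ and $b_H$ be the endpoints of the interval $\{H<\infty\}$, so that $a_H,b_H\in[1,\infty]$. Put
\[
B_H(\Delta)=\|\Delta_+/b_H+\Delta_-/a_H\|_\infty,\qquad O_H=\{\Delta\in L_\Pi:B_H(\Delta)<1\}.
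\]
The function $F_H$ is finite and continuous on $O_H$, and infinite where $B_H>1$.

Say that $H$ \emph{has a wall} if $\min(a_H,b_H)<\infty$. In that case $B_H$ is positive away from $0$. By \eqref{eq:compare}, $B_H(\Delta')<1<B_H(\Delta)$ implies $N(\Delta)\ge N(\Delta')$. By homogeneity, $N$ is then constant on $\{B_H=1\}$. Thus
\begin{equation}\label{eq:wall}
\text{if $H$ has a wall, then $N$ is a positive multiple of $B_H$.}
\end{equation}

With or without a wall, $O_H=\{N<R_H\}$ for some $R_H\in(0,\infty]$. By \eqref{eq:compare} and continuity, $F_H$ is constant on the level sets of $N$ inside $O_H$. So
\begin{equation}\label{eq:G}
F_H=G_H\circ N\quad\text{on }O_H,
\end{equation}
where $G_H\ge0$ is convex on $[0,R_H)$ and $G_H(0)=0$.

\subsubsection*{Step 2: A differential equation}
In Steps 2--4, $\Pi$ has three cells, with probabilities $p_1\le p_2\le p_3$. Put
\[
\lambda=\frac{1-p_1}{p_1}\ge2,\qquad \mathsf e=(-\lambda,1,1),\qquad \mathsf v=(0,1/p_2,-1/p_3).
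\]
Both vectors lie in the plane $L_\Pi$.

For $0<u<1$, the points $\pm(u/\lambda)\mathsf e$ lie in $O_H$ and have first coordinate $\mp u$. So if $G_H\equiv0$ for every profile, all profiles vanish on $(-1,1)$, and $M$ is rapid. We may therefore assume that $G_{H_0}\not\equiv0$ for some profile $H_0$.

Let $\rho$ be a smooth probability density with compact support in $(0,1)$. For a profile $H$ put
\[
h(u)=\int H(ru)\rho(r)\,\dd r,\qquad G(x)=\int G_H(rx)\rho(r)\,\dd r .
\]
These functions are nonnegative and convex, and vanish at $0$. They are smooth on $(-a_H,b_H)\setminus\{0\}$ and $(0,R_H)$, respectively. As the support of $\rho$ shrinks to $1$, $h\to H$ on $(-a_H,b_H)$. By \eqref{eq:G} and homogeneity of $N$,
\begin{equation}\label{eq:smooth}
\sum_{i=1}^3p_ih(\Delta_i)=G(N(\Delta)),\qquad\Delta\in O_H .
\end{equation}

For $H=H_0$ and a suitable $\rho$, we have $G'(x)>0$ at some $x\in(0,R_{H_0})$. Invert $G$ near $x$ in \eqref{eq:smooth} and use homogeneity. This shows that
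\begin{equation}\label{eq:Nsmooth}
\text{$N$ is smooth near every point with no zero coordinate.}
\end{equation}
The $\mathsf v$-derivative of the left side of \eqref{eq:smooth} vanishes at nonzero multiples of $\mathsf e$. So the same argument gives $\partial_{\mathsf v}N(\pm\mathsf e)=0$.

Now let $H$ and $\rho$ be arbitrary. Differentiate \eqref{eq:smooth} at $s\mathsf e\in O_H$, where $\pm s>0$. Two derivatives along $\mathsf v$, and one along $\mathsf e$, give respectively
\begin{align*}
\frac{1-p_1}{p_2p_3}\,h''(s)&=G'(N(s\mathsf e))\,\frac{\partial_{\mathsf v}^2N(\pm\mathsf e)}{|s|},\\
(1-p_1)\big(h'(s)-h'(-\lambda s)\big)&=\pm\, G'(N(s\mathsf e))\,N(\pm\mathsf e).
\end{align*}
Eliminating $G'$, we obtain
\begin{equation}\label{eq:ode}
s\,h''(s)=c_\pm\big(h'(s)-h'(-\lambda s)\big),\qquad c_\pm:=p_2p_3\,\frac{\partial_{\mathsf v}^2N(\pm\mathsf e)}{N(\pm\mathsf e)}\ge0 .
\end{equation}
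The constants $c_\pm$ depend on neither $H$ nor $\rho$. If $H$ has no wall, \eqref{eq:ode} holds for all $s\ne0$. If in addition $c_+=c_-=0$, then $h$, and hence $H$, is linear on each half-line, so $M_H(u)=u$ for $u\ge0$.

\subsubsection*{Step 3: Some profile has a wall}
By \eqref{eq:wall}, $N$ is piecewise linear. With \eqref{eq:Nsmooth} this gives $c_+=c_-=0$. So $M_H(u)=u$ for every profile without a wall.

Let $H$ have a wall. Then $\overline{O_H}$ is a bounded polygon, and $N$ is not differentiable at its vertices. By \eqref{eq:Nsmooth}, each vertex has a zero coordinate. Its other two coordinates lie in $\{-a_H,b_H\}$, because two constraints are active at a vertex. They have opposite signs, because the mean is zero. So every vertex is a permutation of $(b_H,-a_H,0)$.

Order the coordinates so that $(b_H,-a_H,0)$ is a vertex. Its two edges lie on the lines $\Delta_1=b_H$ and $\Delta_2=-a_H$. They must end at $(b_H,0,-a_H)$ and $(0,-a_H,b_H)$. By \eqref{eq:G}, $F_H$ is constant on $r$ times either edge, for $0<r<1$. If a sum of convex functions is constant, each of them is affine. Hence $H$ is linear on $(-a_H,0]$ and on $[0,b_H)$.

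Every profile therefore satisfies $M_H(u)=wu$ on $[0,1)$. Here $w\in[0,1]$, by convexity and $M_H(1)=1$. Apply Lemma \ref{lem:trap} with $k_1=1$ and $k_2=\infty$. Either $M$ is rapid, or $M(tu)/M(t)\to u$ for $0<u<1$. In the second case, taking reciprocals extends the limit to $u>1$, and (I) holds.

\subsubsection*{Step 4: No profile has a wall}
If $c_+=c_-=0$, then (I) holds by Step 2. Otherwise assume, by symmetry, that $c_+>0$.

If $h'$ had a jump $m>0$ at $0$, then \eqref{eq:ode} would give $h''(s)\ge c_+m/s$ for $s>0$. This is impossible, because $h'$ is bounded near $0$. So $h$ is differentiable at its minimum point $0$. The functions $X(s)=h'(s)$ and $Y(s)=-h'(-s)$, $s>0$, are therefore nonnegative and tend to $0$ as $s\downarrow0$. Equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:XY}
sX'(s)=c_+\big(X(s)+Y(\lambda s)\big),\qquad sY'(s)=c_-\big(Y(s)+X(\lambda s)\big).
\end{equation}

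If $c_-=0$, then $Y=0$ and $X$ is a multiple of $s^{c_+}$. Shrinking the support of $\rho$, we find that every profile equals $u_+^{1+c_+}$. So (II) holds with $a=\infty$ and $b=1$.

Let $c_->0$. By \eqref{eq:XY},
\[
\big(s^{-c_+}X(s)\big)'=c_+s^{-c_+-1}Y(\lambda s)\ge0 .
\]
So $s^{-c_+}X(s)$ decreases to a limit $C\ge0$ as $s\downarrow0$, and $s^{-c_+-1}Y(\lambda s)$ is integrable at $0$. If $C>0$, the second equation in \eqref{eq:XY} gives $sY'(s)\ge c_-Cs^{c_+}$. Then $Y(s)\ge(c_-C/c_+)s^{c_+}$, which contradicts this integrability. Hence $C=0$. The same argument applies to $Y$, and integration yields
\begin{equation}\label{eq:int}
X(s)=c_+\int_0^1r^{-c_+-1}Y(\lambda rs)\,\dd r,\qquad Y(s)=c_-\int_0^1r^{-c_--1}X(\lambda rs)\,\dd r .
\end{equation}

Put $\xi(x)=X(e^x)$ and $\sigma_\pm(\dd y)=c_\pm\lambda^{c_\pm}e^{c_\pm y}\,1_{\{y>-\log\lambda\}}\,\dd y$. By \eqref{eq:int} and Tonelli's theorem, $\xi=\xi*\sigma$ with $\sigma=\sigma_+*\sigma_-$. This is a Radon measure whose support is a half-line. For $\gamma>\max(c_+,c_-)$,
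\[
\int e^{-\gamma y}\sigma(\dd y)=\frac{c_+c_-\lambda^{2\gamma}}{(\gamma-c_+)(\gamma-c_-)},
\]
and the integral is infinite for other $\gamma$. The right side is strictly log-convex, so it equals $1$ at no more than two points $\gamma_j$. These are positive and depend on neither $H$ nor $\rho$. By Theorem \ref{thm:deny} and \eqref{eq:int},
\[
X(s)=\sum_jC_js^{\gamma_j},\qquad Y(s)=\sum_jC_j\frac{c_-\lambda^{\gamma_j}}{\gamma_j-c_-}\,s^{\gamma_j},\qquad C_j\ge0 .
\]

Thus $h$ is a nonnegative combination of at most two fixed functions
\[
H_j(u)=\theta_ju_+^{k_j}+(1-\theta_j)u_-^{k_j},\qquad k_j=1+\gamma_j>1,\quad 0<\theta_j<1 .
\]
The coefficients sum to $h(1)+h(-1)$, which tends to $1$ as the support of $\rho$ shrinks to $1$. So there is at least one $\gamma_j$, and every profile is a convex combination of the $H_j$. If there are two, Lemma \ref{lem:trap} shows that all profiles equal the same $H_j$. In either case $\Phi_t\to H_j$ pointwise, which is (II).

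\subsubsection*{Step 5: $M$ is rapid}
Now every profile satisfies $M_H=0$ on $[0,1)$ and, by taking reciprocals, $M_H=\infty$ on $(1,\infty)$. So $H=0$ on $(-1,1)$ and $\min(a_H,b_H)=1$.

Take any event of probability $p\in(0,\frac12]$, and let $\Pi$ consist of this event and its complement. Put $\lambda=(1-p)/p\ge1$ and $\mathsf z=(1,-1/\lambda)\in L_\Pi$. Since $\min(a_H,b_H)=1$,
\[
B_H(\mathsf z)=\frac1{\min(b_H,\lambda)},\qquad B_H(-\mathsf z)=\frac1{\min(a_H,\lambda)} .
\]
The larger of these two numbers is $1$. By \eqref{eq:wall}, their ratio does not depend on $H$. Hence $\min(a_H,\lambda)$ and $\min(b_H,\lambda)$ do not depend on $H$.

Choose the sign for which $B_H(\pm\mathsf z)=1$. For $0<u<1$ we have $F_H(\pm u\mathsf z)=0$. By \eqref{eq:compare} and \eqref{eq:wall}, $F_H=0$ on all of $O_H$. Evaluating on multiples of $\mathsf z$ gives
\[
H(u)=0\qquad\text{for }-\min(a_H,\lambda)<u<\min(b_H,\lambda).
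\]

The supremum of the available values of $\lambda$ is $\Lambda$. So $a=\min(a_H,\Lambda)$ and $b=\min(b_H,\Lambda)$ do not depend on $H$. Every profile vanishes on $(-a,b)$, and is infinite at each $u\notin[-a,b]$ with $|u|<\Lambda$. This is (III). \hfill$\Box$

\subsection{Proofs of Theorem \ref{thm:unbounded} and Corollary \ref{cor:smooth}}\label{app:unb}
Write $\cS=\cS_{k,a,b}$. The function $\Psi_t$ is nonnegative and convex, and vanishes at $0$. It is therefore monotone on each half-line, and $\kappa\Psi_t(v/\kappa)$ is nonincreasing in $\kappa>0$.

\subsubsection*{Part {\rm(a)}}
By \eqref{eq:radial}, each $\Delta$ in \eqref{eq:dualS} is feasible in \eqref{eq:At} for small $t$. Take the supremum over $\Delta$.

\subsubsection*{Part {\rm(b)}}
If $k=1$, then $\cS[f]<\infty$ means that $f$ is bounded, and both statements hold. Let $k>1$.

We first show that \eqref{eq:Lind} for $f$ implies \eqref{eq:Lind} for $\beta f$, for every $\beta>0$. This is clear for $\beta\le1$. Let $\beta>1$ and put $s(t)=M(t)/t$. By (II) or (III), there is $C>1$ with $s(Ct)\ge\beta s(t)$ for small $t$. By continuity, $s(t')=\beta s(t)$ for some $t'\in[t,Ct]$. The claim follows from
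\[
\Psi_t(\beta v)=\frac{M(t')}{M(t)}\,\Psi_{t'}(v)\le\beta C\,\Psi_{t'}(v).
\]

Assume \eqref{eq:Lind}, and let $f_R=\max(-R,\min(f,R))$. Truncating $c$ in \eqref{eq:formula} in the same way shows that $\cS[f_R]\le\cS[f]$. By subadditivity, and by \eqref{eq:dualA} applied to $f-f_R$ with $c=0$,
\[
\cA_t[f]\le\cA_t[f_R]+\kappa+\kappa\,\E[\Psi_t(f/\kappa);\,|f|>R].
\]
Let $t\downarrow0$, then $R\to\infty$, then $\kappa\downarrow0$. This gives $\limsup\cA_t[f]\le\cS[f]$, and convergence follows from (a).

Conversely, assume $\cA_t[f]\to\cS[f]$. By \eqref{eq:dualA}, we can choose $(\kappa_t,c_t)$ with $J_t(\kappa_t,c_t)\to\cS[f]$. Put $K=\cS[f]+1$. For small $t$ we have $\kappa_t\le J_t(\kappa_t,c_t)\le K$. Since $\Phi_t(\pm1)\le1$, Young's inequality gives $|\E[f]-c_t|\le J_t(\kappa_t,c_t)$. Hence $|c_t|\le K+\E|f|$.

Fix $\eta>0$. By \eqref{eq:dualS}, there is a simple mean-zero $\Delta$ with $N_*(\Delta)<1$ and $\E[\Delta f]>\cS[f]-\eta$. Put
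\[
m_R=\E\big[\Delta\,\big|\,|f|\le R\big],\qquad \Delta_R=(\Delta-m_R)1_{\{|f|\le R\}} .
\]
As $R\to\infty$ we have $m_R\to0$ and $\E[\Delta_Rf]\to\E[\Delta f]$. Also $N_*(\Delta_R)\le N_*(\Delta)+|m_R|$. So $\Delta_R$ has the same properties as $\Delta$ for all large $R$. For such $R$ and small $t$, \eqref{eq:radial} and Young's inequality on $\{|f|\le R\}$ give
\[
\cS[f]-\eta<\E[\Delta_R(f-c_t)]\le\kappa_t+\kappa_t\,\E\big[\Psi_t((f-c_t)/\kappa_t);\,|f|\le R\big].
\]
Subtracting this from $J_t(\kappa_t,c_t)$, we obtain
\[
\limsup_{t\downarrow0}\ \E\big[\kappa_t\Psi_t((f-c_t)/\kappa_t);\,|f|>R\big]\le\eta .
\]
Let $R\ge2(K+\E|f|)$. On $\{|f|>R\}$, the variable $f-c_t$ has the sign of $f$ and at least half its modulus. The integrand is therefore at least $K\Psi_t(f/(2K))$. This proves \eqref{eq:Lind} for $f/(2K)$, and hence for $f$.

\subsubsection*{Part {\rm(c)}}
Here $\Phi_t$ converges locally uniformly to a finite superlinear function $H$. Given $V>0$, choose $U$ with $H(\pm U)>VU$. By convexity, for small $t$ and $|v|\le V$, the supremum in $\Psi_t(v)=\sup_u\{uv-\Phi_t(u)\}$ may be restricted to $|u|\le U$. So $\Psi_t$ converges locally uniformly to a finite function.

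Let $|f|\le1$ and $0<\eta<1$. By \eqref{eq:jensen}, every feasible $\Delta$ in \eqref{eq:At} has $\E|\Delta|\le2$, so $\cA_t[f]\le2$. In \eqref{eq:dualA} we may therefore take $\kappa\le3$. By monotonicity of $\Psi_t$ we may take $|c|\le1$. Replacing $\kappa<\eta$ by $\eta$ increases $J_t$ by at most $\eta$. Consequently, for small $t$ and $t'$,
\[
|\cA_t[f]-\cA_{t'}[f]|\le\eta+3\sup_{|v|\le2/\eta}|\Psi_t(v)-\Psi_{t'}(v)| .
\]
The right side involves neither $\PP$ nor $f$. Let $t'\downarrow0$, using Appendix \ref{app:suff}, then $t\downarrow0$, and then $\eta\downarrow0$. \hfill$\Box$

\subsubsection*{Proof of Corollary \ref{cor:smooth}}
We have $M(t)\sim\phi''(1)t^2$, and $\phi$ has type $(2,\sqrt2,\sqrt2)$. So $\cS[f]=\sqrt{2\mathbb V[f]}$, and the case of infinite variance follows from Theorem \ref{thm:unbounded}(a).

Let $\E[f^2]<\infty$. With $s=M(t)/t$ we have $M(t)\sim s^2/\phi''(1)$, so \eqref{eq:Lind} becomes
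\[
\lim_{R\to\infty}\limsup_{s\downarrow0}s^{-2}\,\E[\Psi(sf);\,|f|>R]=0 .
\]
By convexity, $\Phi(u)\ge c\min(u^2,|u|)$ for some $c>0$. Hence $\Psi(v)=O(v^2)$ near $0$. Also $\Psi(v)\le|v|$ for $v<0$, because $\Phi=\infty$ below $-1$. It follows that $\Psi(v)\le Cv^2$ for all $v\le v_0$.

The event $\{sf\le v_0\}$ therefore contributes at most $C\,\E[f^2;|f|>R]$, which tends to $0$ as $R\to\infty$. For small $s$, the remaining event $\{sf>v_0\}$ is contained in $\{|f|>R\}$. So \eqref{eq:Lind} is equivalent to $\E[\Psi(sf);\,sf>v_0]=o(s^2)$. \hfill$\Box$

\end{document}
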